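\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,times}
\usepackage[margin=1.08in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{claim}{Claim}

\title{\textbf{Adversarial Graphical Contextual Bandits without an Oracle:\\ Continuous versus Binary Contexts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks for which context distributions the \emph{extra observation oracle} of adversarial linear contextual bandits with feedback graphs can be removed. There are $K$ actions, $T$ rounds, and graphs of independence number at most $\alpha$. A context consists of a constant and $d$ independent bounded coordinates. Our algorithm, \texttt{EXP3-LGC-NO}, uses no oracle and has regret $\widetilde{\mO}(\sqrt{(K+\alpha d)T})$, whereas earlier oracle-free bounds scale as $\sqrt{KdT}$. For many actions, the answer depends on the law of the coordinates. If they have bounded densities, $K$ can be replaced by $\exp(\mO(\sqrt{\log(4\alpha)\log T}))$. If they are fair coins, there is a fixed directed graph, with all self-loops and with $\alpha$, $d$ and $\log K$ polylogarithmic in $T$, on which every agent suffers regret $\widetilde{\Omega}(T^{2/3})$; this exponent is optimal. Thus the best regret exponent is $1/2$ for continuous coordinates and $2/3$ for binary ones, although it is $1/2$ for both with the oracle. Even for uniform coordinates, the oracle is worth more than any power of $\log T$.
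\end{abstract}

\section{Introduction}
\label{sec:intro}
Contexts and side observations each have a well-developed theory in adversarial multi-armed bandits. With $d$-dimensional i.i.d.\ contexts and one linear loss for each of $K$ actions, regret $\widetilde{\mO}(\sqrt{KdT})$ is attainable \citep{neu}. Without contexts, a feedback graph replaces $K$ by its independence number $\alpha$ \citep{mannor,alon17}. \citet{wang} combined the two models and obtained bounds in terms of $\alpha d$ under one further assumption. After each round, an oracle draws a \emph{fresh} context and reports the losses, at that context, of all the actions just observed.

To see what the oracle supplies, consider a platform that shows offers to users and also learns how each user would have responded to similar offers. A good policy shows an offer only to the users it suits. The data about that offer then come from a selected population, whose features may lie close to a hyperplane. The oracle removes this selection effect, but a platform that meets one user at a time has no such service.

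One may hope that selection is harmless when the features are independent. This is the class singled out in Section~5 of \citet{wang}, whose experiments use independent fair Bernoulli features. We therefore ask:
\begin{center}
\emph{If the coordinates of the context are independent, is the oracle still needed?}
\end{center}
The answer turns out to depend on whether the coordinates are continuous or binary. Our contributions are as follows.
\begin{itemize}
\item For all independent bounded coordinates, \texttt{EXP3-LGC-NO} has regret $\widetilde{\mO}(\sqrt{(K+\alpha d)T})$ with no oracle. The graphs may be directed, chosen adaptively, and revealed only after the agent acts. To our knowledge, no earlier oracle-free $\sqrt T$ bound for this model benefits from the graph.
\item If the coordinates have bounded densities, $K$ can be replaced by $\exp(15\sqrt{\log(4\alpha)\log T})$. Hence regret $\mathrm{poly}(\alpha,d,\log K)\,T^{1/2+\varepsilon}$ is attainable for every $\varepsilon>0$.
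\item For fair Bernoulli coordinates no such bound holds. The optimal exponent is exactly $2/3$, and the lower bound needs only one fixed, known graph.
\item For uniform coordinates the factor $T^\varepsilon$ cannot be made polylogarithmic. We prove a lower bound $\sqrt T\exp(\frac13(\log T)^{1/13})$ with $\alpha$, $d$ and $\log K$ polylogarithmic in $T$.
\end{itemize}

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:setting} fixes the model. The algorithm is analyzed in Section~\ref{sec:alg}, the lower bounds are given in Section~\ref{sec:lb}, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_E$ for the orthogonal projection onto a subspace $E$. We set $L=\log(KdT)$, and $\widetilde{\mO}$ and $\widetilde\Omega$ hide powers of $L$.

\section{Related work}
\label{sec:rw}
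\textbf{Contextual bandits:} Estimating a loss vector through the covariance induced by the policy, and analyzing each context separately, are ideas of \citet{neu}. Offsetting the bias by a bonus follows \citet{luo} and \citet{dai}. \citet{liu} and \citet{vanerven} treat unknown context distributions. These works use bandit feedback. \citet{kannan} showed that anti-concentration of the contexts can replace exploration in stochastic linear bandits.

\textbf{Graphical bandits:} Without contexts, graphs with self-loops admit regret $\widetilde{\mO}(\sqrt{\alpha T})$ \citep{mannor,kocak,alon17}. The rate $T^{2/3}$ is known for weakly observable graphs \citep{alon15} and for horizons below $\alpha^3$ \citep{kc}. Our lower bound has neither feature.

\textbf{Graphical contextual bandits:} The closest work is \citet{wang}. \citet{singh} study the stochastic problem. For realizable losses, \citet{zhang23,zhang24} reduce to online regression and obtain rates of the form $\sqrt{\alpha T\log|\mathcal F|}$. With one parameter vector per action, $\log|\mathcal F|$ is of order $Kd$, so this does not improve on $\sqrt{KdT}$. \citet{wen} and \citet{huang} assume cross-learning, which reveals the observed losses at all contexts and is stronger than the oracle.

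\textbf{Orthogonality graphs:} Large sets of vectors whose orthogonality graph has small independence number were constructed by \citet{as}; see also \citet{haviv} and \citet{hmmw}. In those constructions the vectors may be chosen freely, whereas we must use the whole Boolean cube with its uniform measure. We combine the container procedure of \citet{kw} with random sampling in the manner of \citet{ar}.

\section{Preliminaries}
\label{sec:setting}
The action set is $V=\{1,\dots,K\}$, with $K\ge2$. In round $t$, the adversary picks a directed graph $G_t$ on $V$ and vectors $\theta_{i,t}\in\R^{d+1}$, possibly depending on the past. Every vertex has a self-loop. A context $X_t\sim\mathcal D$ is then drawn independently and shown to the agent, who knows $\mathcal D$. The agent plays $I_t$ and suffers $\ell_t(X_t,I_t)$, where $\ell_t(x,i)=\ip{x}{\theta_{i,t}}$. It then sees $G_t$ and the losses $\ell_t(X_t,i)$ for all $i$ with $I_t\to i$. We assume $|\ell_t(x,i)|\le1$ on the support of $\mathcal D$. The regret is
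\[
\mR_T=\sup_{\pi:\R^{d+1}\to V}\E\sum_{t=1}^T\big(\ell_t(X_t,I_t)-\ell_t(X_t,\pi(X_t))\big).
\]
This is the protocol of \citet{wang} with the oracle removed. A set of actions is \emph{independent} if no edge, in either direction, joins two distinct members. The agent knows a bound $\alpha$ on the size of the independent sets of every $G_t$.

\begin{assu}[independent coordinates]
\label{a:ind}
The context is $X=(1,\xi_1,\dots,\xi_d)$, where the $\xi_j$ are independent, $\E\xi_j=0$, $\E\xi_j^2=1$ and $|\xi_j|\le b$.
\end{assu}
\begin{assu}[bounded densities]
\label{a:den}
Each $\xi_j$ has a density bounded by $b$.
\end{assu}
Assumption~\ref{a:ind} is in force throughout, and Assumption~\ref{a:den} only where stated. Implied constants depend only on $b$.

\begin{remark}
\normalfont An agent can always append a constant coordinate to its contexts. Once it is present, centering and scaling the other coordinates is an invertible linear map and does not change the problem. Under Assumption~\ref{a:ind} we have $\E XX^\top=I$, hence $\|\theta_{i,t}\|\le1$, and $1\le\|X\|^2\le\sigma^2:=1+b^2d$.
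\end{remark}

\begin{definition}[Regret exponent]
Let $\xi_1,\dots,\xi_d$ be i.i.d.\ with law $\mu$. The \textbf{regret exponent} $\beta(\mu)$ is the infimum of the $\beta$ for which there is a constant $C$ such that, for all $K,d,\alpha,T$, some agent guarantees $\mR_T\le C(\alpha d\log(2K))^C\,T^\beta$.
\end{definition}

\section{The \texttt{EXP3-LGC-NO} algorithm}
\label{sec:alg}
Algorithm~\ref{alg} runs exponential weights at every context; the suffix stands for ``\textbf{N}o \textbf{O}racle''. It corrects for selection through the matrix $\Lambda_{i,t}$, the regularized second moment of the contexts at which action $i$ is observed. In the algorithm, $X$ denotes a fresh draw from $\mathcal D$, and $\E_X$ averages over it alone.

\begin{algorithm}[htb]
\caption{\texttt{EXP3-LGC-NO}}
\label{alg}
\textbf{Input:} Learning rate $\eta\in[1/T,1/2]$ and mixing rate $\gamma\in[0,1]$. Set $\lambda=T^{-2}$.\\
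\textbf{For} $t=1,\dots,T$, \textbf{do:}
\begin{enumerate}
\item Let $p_t(i|x)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(x,i))$ and $\bar p_t(i)=\E_X\,p_t(i|X)$.
\item Observe $X_t$ and draw $I_t$ from $\pi_t(\cdot|X_t)$, where $\pi_t(i|x)=(1-\gamma)p_t(i|x)+\gamma\bar p_t(i)$.
\item Observe $G_t$ and the losses. With $q_t(i|x)=\sum_{j\to i}\pi_t(j|x)$, set
\[
\Lambda_{i,t}=\E_X[q_t(i|X)XX^\top]+\lambda I,\qquad
\hat\theta_{i,t}=\ind\{I_t\to i\}\,\Lambda_{i,t}^{-1}X_t\,\ell_t(X_t,i).
\]
\item With $v_t(x,i)=x^\top\Lambda_{i,t}^{-1}x$, and $\mathrm{clip}$ the projection onto $[-\frac1{2\eta},\frac1{2\eta}]$, set
\[
\hat\ell_t(x,i)=\begin{cases}\mathrm{clip}\big(\ip{x}{\hat\theta_{i,t}}\big)-2\eta v_t(x,i)&\text{if }\eta v_t(x,i)\le1/2,\\-1&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\textbf{End For}
\end{algorithm}

Let $\E_t$ denote expectation given everything that precedes the draw of $X_t$. The estimates are optimistic, and $v_t$ controls both their bias and their second moment.
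\begin{claim}
\label{c:est}
For every $x$ in the support of $\mathcal D$ and every $i$, omitting the argument $(x,i)$,
\[
\eta|\hat\ell_t|\le1,\qquad 0\le\ell_t-\E_t\hat\ell_t\le4\eta v_t,\qquad \E_t\hat\ell_t^2\le6v_t .
\]
\end{claim}

\subsection{Regret analysis for \texttt{EXP3-LGC-NO}}
Define
\[
\Psi=\exp\big(15\sqrt{\log(4\alpha)\log T}\big).
\]
\begin{theorem}
\label{t:upper}
\textup{\texttt{EXP3-LGC-NO}} has the following guarantees.
\begin{enumerate}
\item[(i)] With $\gamma=0$ and $\eta=((K+\alpha d)T)^{-1/2}$, $\ \mR_T=\mO\big(L\sqrt{(K+\alpha d)T}\big)$.
\item[(ii)] Under Assumption~\ref{a:den}, with $\gamma=0$ and $\eta=((\Psi+\alpha d)T)^{-1/2}$, $\ \mR_T=\mO\big(L^3\sqrt{(\Psi+\alpha d)T}\big)$.
\item[(iii)] With $\gamma=(\alpha dL^2/T)^{1/3}$ and $\eta=\sqrt{\gamma/(\alpha dT)}$, $\ \mR_T=\mO\big((\alpha dL^2)^{1/3}T^{2/3}\big)$.
\end{enumerate}
\end{theorem}
If $T<4\alpha d$, or if a prescribed parameter is out of range, the corresponding bound is $\Omega(T)$ and holds for any agent. We exclude these cases from now on. The theorem rests on two lemmas about
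\[
W_t=\E_X\sum_{i\in V}p_t(i|X)\,v_t(X,i).
\]
\begin{lemma}
\label{l:regret}
$\mR_T\le\dfrac{\log K}{\eta}+2\gamma T+10\eta\sum_{t=1}^T\E W_t$.
\end{lemma}
\begin{lemma}
\label{l:var}
If $\gamma>0$, then $W_t=\mO(L\alpha d/\gamma)$. If $\gamma=0$, then $W_t=\mO(L(K+\alpha d))$, and under Assumption~\ref{a:den} also $W_t=\mO(L\alpha d+L^3\Psi)$.
\end{lemma}

\subsection{Discussion}
Lemma~\ref{l:var} is the main step. With independent coordinates, selection can flatten the data for one action in only $\mO(\log T)$ directions. Each flat direction adds at most one to $W_t$, which gives the term $K$. For part (ii), we show that a large $W_t$ yields a long chain of flat directions and a set of contexts that is nearly orthogonal to all of them. The graph forces this set to be large, while bounded densities force it to be small.

\begin{remark}
\label{r:oracle}
\normalfont For comparison, suppose the oracle supplies a fresh context $\tilde X_t$. Use $\tilde X_t$ in place of $X_t$ in the estimate, take $\gamma=0$, and put $\Lambda_{i,t}=(\lambda+\sum_{j\to i}\bar p_t(j))I$. The proofs of Claim~\ref{c:est} and Lemma~\ref{l:regret} are unchanged, and \eqref{e:graph} below gives $W_t=\mO(L\alpha d)$. So the oracle yields $\widetilde{\mO}(\sqrt{\alpha dT})$, the rate stated by \citet{wang}. We include this derivation because their proof replaces $X_t$ by an independent copy in terms whose estimator depends on $X_t$, a step we could not justify.
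\end{remark}

Theorem~\ref{t:upper} therefore recovers the oracle-aided rate when $K\le\alpha d$, and for continuous coordinates also when $\Psi\le\alpha d$. Part (i) is stronger than the similar-looking Corollary~1 of \citet{wang}, even apart from the oracle. There $K$ is multiplied by $\sup\|X\|^2/\lambda_{\min}(\E XX^\top)$, which is at least $d$. The algorithm takes expectations under $\mathcal D$, and we make no claim about its running time.

\section{Lower bounds without the oracle}
\label{sec:lb}
We now show that part (ii) of Theorem~\ref{t:upper} fails for binary coordinates, and that $\Psi$ cannot be replaced by a polylogarithmic term for continuous ones. In both results the adversary is oblivious and the agent knows the graphs in advance.

\subsection{Regret analysis for binary and uniform contexts}
\begin{theorem}
\label{t:binary}
Let $d$ be large enough and let the $\xi_j$ be fair signs. There is a directed graph on $K=2^{d+1}$ actions, with all self-loops and independence number at most $d^{10}$, such that the following holds. If this graph is used in every round and $T\le\exp(d^{1/12})$, then every agent has, on some loss sequence,
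\[
\mR_T\ge T^{2/3}/d^{9}.
\]
\end{theorem}

\begin{theorem}
\label{t:uniform}
Let $d$ be large enough and let the $\xi_j$ be uniform on an interval. There are a horizon $T$ with $\log T=(1+o(1))d^{13/12}$, a number of actions $K\le T$, and directed graphs $G_1,\dots,G_T$ with all self-loops and independence numbers at most $d^{10}$, such that every agent has, on some loss sequence,
\[
\mR_T\ge\sqrt T\,\exp\big(\tfrac13(\log T)^{1/13}\big).
\]
\end{theorem}

Both theorems are built on one graph. Let $\mQ=\{-1,1\}^d$ and $h=\lceil d^{1/12}\rceil$.
\begin{lemma}
\label{l:cube}
For all large $d$, there are a directed graph $\Gamma$ on $\mQ$ with all self-loops, and vectors $f_y\in\R^d$ with $\|f_y\|_1\le1$ for $y\in\mQ$, such that:
\begin{enumerate}
\item[(a)] the independence number of $\Gamma$ is less than $d^{10}$;
\item[(b)] $|\ip{f_y}{y}|\ge d^{-6}$ for at least half of all $y\in\mQ$;
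\item[(c)] for every $x\in\mQ$, at most $7e^{-h}2^d$ points $y$ satisfy both $x\to y$ and $\ip{f_y}{x}\ne0$.
\end{enumerate}
\end{lemma}

\begin{corollary}
\label{cor}
If $\mu$ has bounded support and a bounded density, then $\beta(\mu)=1/2$. If $\mu$ is the fair Bernoulli law, then $\beta(\mu)=2/3$.
\end{corollary}

\subsection{Discussion}
In the hard instance, each context $y$ has two good actions. Which one is better depends on the unknown sign of a perturbation in direction $f_y$. By (a), side observations are plentiful. By (c), almost all those collected while playing well occur at contexts where the perturbation vanishes, so they carry no information. The agent must pay for exploration, which gives the rate $T^{2/3}$. A fresh context from the oracle would usually not be orthogonal to $f_y$.

A very large action set is unavoidable here, by Theorem~\ref{t:upper}(i). For uniform contexts the cube can still be embedded, one small translate at a time. The number of translates makes the horizon much longer, and the loss relative to $\sqrt T$ becomes subpolynomial.

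\section{Conclusion}
\label{sec:con}
With independent coordinates, the oracle-aided rate is attainable without the oracle when $K\le\alpha d$. For many actions, the oracle is worth a subpolynomial but superpolylogarithmic factor with uniform coordinates, and a factor $T^{1/6}$ with binary ones.

Some questions remain. For uniform coordinates and polylogarithmic $\alpha,d,\log K$, the worst-case ratio $\mR_T/\sqrt T$ lies between $\exp(\frac13(\log T)^{1/13})$ and $\exp((\log T)^{1/2+o(1)})$, and we have not closed this gap. Our lower bounds use directed graphs and the constant coordinate, and Theorem~\ref{t:uniform} uses time-varying graphs. We also do not know $\beta(\mu)$ for laws that mix atoms with a density.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs in Section~\ref{sec:alg}}
In this section $C$ and $c$ are positive constants that depend only on $b$ and may change from line to line.

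\subsection{Proof of Claim~\ref{c:est}}
\begin{proof}
Drop the indices and put $Y=\ip{x}{\hat\theta}$. Since $\|x\|\ge1$ and $\Lambda\preceq(1+\lambda)I$, we have $v\ge1/2$. If $\eta v>1/2$, then $\hat\ell=-1$, and the three statements follow from $|\ell|\le1$.

Suppose $\eta v\le1/2$. Then $\eta|\hat\ell|\le\frac12+\eta\le1$. We have $\E_t\hat\theta=\theta-\lambda\Lambda^{-1}\theta$, so Cauchy--Schwarz gives
\[
|\E_tY-\ell|\le\lambda\sqrt{v}\sqrt{\theta^\top\Lambda^{-1}\theta}\le\sqrt{\lambda v}\le\sqrt2\,\eta v .
\]
Moreover, $\E_tY^2\le x^\top\Lambda^{-1}(\Lambda-\lambda I)\Lambda^{-1}x\le v$, and $|Y-\mathrm{clip}(Y)|\le\eta Y^2/2$. Hence $|\E_t\mathrm{clip}(Y)-\ell|\le2\eta v$, which is the second statement. Finally, $\E_t\hat\ell^2\le2v+2\le6v$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:regret}}
\begin{proof}
Fix a policy $\pi$ and a point $x$. As $\eta|\hat\ell_t|\le1$, the standard bound for exponential weights gives
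\[
\sum_t\Big(\sum_ip_t(i|x)\hat\ell_t(x,i)-\hat\ell_t(x,\pi(x))\Big)\le\frac{\log K}\eta+\eta\sum_{t,i}p_t(i|x)\hat\ell_t(x,i)^2 .
\]
Taking expectations and using Claim~\ref{c:est},
\[
\E\sum_t\Big(\sum_ip_t(i|x)\ell_t(x,i)-\ell_t(x,\pi(x))\Big)\le\frac{\log K}\eta+10\eta\,\E\sum_{t,i}p_t(i|x)v_t(x,i).
\]
Integrate over $x\sim\mathcal D$. Since $X_t$ is independent of $(p_t,\ell_t)$, the left side becomes the regret of the policies $p_t$ against $\pi$. Playing $\pi_t$ instead costs at most $2\gamma$ per round.
\end{proof}

\subsection{Proof of Lemma~\ref{l:var}}
We use four published results. The first two concern a directed graph with self-loops and independence number at most $\alpha$.
\begin{itemize}
\item \citet[Lemma 2]{kocak}: for every distribution $p$ on $V$ and $\lambda>0$,
\begin{equation}
\label{e:graph}
\sum_i\frac{p(i)}{\lambda+\sum_{j\to i}p(j)}\le2\alpha\log\Big(1+\frac{\lceil K^2/\lambda\rceil+K}{\alpha}\Big)+2 .
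\end{equation}
For $\lambda=T^{-2}$ this is $\mO(\alpha L)$.
\item \citet{ms}: for weights $m_i\ge0$ with sum $m>0$, the sum of $m_im_j$ over ordered pairs that are equal or joined by an edge is at least $m^2/\alpha$. Thus $\sum_im_i\sum_{j\to i}m_j\ge m^2/(2\alpha)$, and so
\begin{equation}
\label{e:turan}
\text{some $i$ with $m_i>0$ satisfies }\textstyle\sum_{j\to i}m_j\ge m/(2\alpha).
\end{equation}
\item \citet[Theorem 2.1]{rv13}: under Assumption~\ref{a:ind}, if $\|A\|\le1$ and $s\ge0$, then
\begin{equation}
\label{e:hw}
\Pb\big(\big|\|A\xi\|-\|A\|_{\mathrm{HS}}\big|>s\big)\le2e^{-cs^2}.
\end{equation}
\item \citet[Theorem 1.1]{rv15}: under Assumption~\ref{a:den}, the orthogonal projection of $\xi$ onto any $r$-dimensional subspace has a density bounded by $C^r$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{l:var}]
Drop the index $t$, and put $\bar q_i=\sum_{j\to i}\bar p(j)=\E_Xq(i|X)$. If $\gamma>0$, then $q(i|x)\ge\gamma\bar q_i$, so $\Lambda_i\succeq\gamma(\bar q_i+\lambda)I$. By \eqref{e:graph}, $W=\mO(\sigma^2\alpha L/\gamma)$, as required. From now on $\gamma=0$.

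\emph{Step 1: there are few flat directions.} Let $E_i$ be the span of the eigenvectors of $\Lambda_i$ with eigenvalue below $(\bar q_i+\lambda)/16$. We claim that $\dim E_i\le CL$. If $\bar q_i\le\lambda$, then $E_i=\{0\}$. Otherwise, let $F$ consist of the vectors of $E_i$ whose constant coordinate is zero, and put $r=\dim F\ge\dim E_i-1$. By the definition of $E_i$, and by \eqref{e:hw} with $s=\sqrt r/2$,
\[
\frac{r\bar q_i}8\ge\E_X\big[q(i|X)\|P_FX\|^2\big]\ge\frac r4\big(\bar q_i-2e^{-cr}\big).
\]
So either $r=0$ or $4e^{-cr}\ge\bar q_i>\lambda$. This proves the claim.

Let $P_i=P_{E_i}$, which commutes with $\Lambda_i$, and let $v'(x,i)=x^\top P_i\Lambda_i^{-1}P_ix$. Then $v(x,i)\le16\sigma^2/(\bar q_i+\lambda)+v'(x,i)$. Let $\nu$ be the law of $(X,I)$ when $X\sim\mathcal D$ and $I\sim p(\cdot|X)$. By \eqref{e:graph},
\[
W\le C\alpha dL+W',\qquad\text{where }W'=\int v'\,d\nu .
\]
Since $\E_X[p(i|X)XX^\top]\preceq\Lambda_i$, we get $W'\le\sum_i\dim E_i\le CKL$. It remains to prove $W'\le CL^3\Psi$ under Assumption~\ref{a:den}.

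\emph{Step 2: reduction to a level set.} Put $k=\lceil\sqrt{\log T/\log(4\alpha)}\,\rceil$. Each of the at most $K^k$ subspaces $E=E_{i_1}+\dots+E_{i_k}$ has dimension at most $CkL$. Also $\|P_EX\|\le1+\|P_E(0,\xi)\|$. By \eqref{e:hw} and a union bound, we can choose $\rho^2=CkL\ge1$ so that
\[
\mathcal X=\{x\in\operatorname{supp}\mathcal D:\ \|P_Ex\|\le\rho\text{ for all these }E\}
\]
has probability at least $1-\lambda/\sigma^2$. Let $R(z)=\{(x,i):x\in\mathcal X,\ v'(x,i)>z\}$. As $v'\le\sigma^2/\lambda$,
\begin{equation}
\label{e:layer}
W'\le2+\int_1^{\sigma^2/\lambda}\nu(R(z))\,dz\le2+CL\sup_{1\le z\le\sigma^2/\lambda}z\,\nu(R(z)).
\end{equation}
Fix $z$ in this range, and put $m=\nu(R(z))$ and $Q=zm$. We will show $Q\le CL^2\Psi$. We may assume $Q\ge1$. Then $m\ge\lambda/\sigma^2\ge cT^{-3}$, because $d\le T$.

\emph{Step 3: a chain of slabs.} Put $w^2=(4\alpha)^k/Q$. We build sets $R(z)=R_0\supseteq R_1\supseteq\dots\supseteq R_k$ with $\nu(R_a)\ge m(4\alpha)^{-a}$. Given $R_{a-1}$, apply \eqref{e:turan} to the masses that the actions receive in $R_{a-1}$. This gives $(x_a,i_a)\in R_{a-1}$ with
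\[
\nu\{(x,j)\in R_{a-1}:j\to i_a\}\ge2m(4\alpha)^{-a}.
\]
Let $u_a=P_{i_a}\Lambda_{i_a}^{-1}P_{i_a}x_a/v'(x_a,i_a)$. Then $u_a\in E_{i_a}$, $\ip{u_a}{x_a}=1$, and
\[
\int\ind\{j\to i_a\}\ip{u_a}{x}^2\,d\nu(x,j)+\lambda\|u_a\|^2=u_a^\top\Lambda_{i_a}u_a=\frac1{v'(x_a,i_a)}\le\frac1z=\frac{mw^2}{(4\alpha)^k}.
\]
In particular $\|u_a\|^2\le w^2/\lambda$. By Markov's inequality, the pairs with $j\to i_a$ and $|\ip{u_a}x|>w$ have mass at most $m(4\alpha)^{-k}$. So we may take
\[
R_a=\{(x,j)\in R_{a-1}:\ j\to i_a,\ |\ip{u_a}x|\le w\}.
\]
At the end of the construction,
\begin{equation}
\label{e:big}
\Pb\big(|\ip{u_a}X|\le w\text{ for all }a\le k\big)\ge m(4\alpha)^{-k}.
\end{equation}

\emph{Step 4: the slabs have a small intersection.} Let $H_a=I+(\rho/w)^2\sum_{l\le a}u_lu_l^\top$. Let $y_a$ be the projection of $x_a$ onto $E_{i_1}+\dots+E_{i_k}$. Then $\|y_a\|\le\rho$, $\ip{u_a}{y_a}=1$, and $|\ip{u_l}{y_a}|\le w$ for $l<a$. Hence $y_a^\top H_{a-1}y_a\le k\rho^2$, and Cauchy--Schwarz gives $u_a^\top H_{a-1}^{-1}u_a\ge1/(k\rho^2)$. The matrix determinant lemma now yields $\det H_k\ge(kw^2)^{-k}$.

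Let $U$ be the $k\times d$ matrix whose rows are the vectors $(\rho/w)u_a$ with the constant coordinate deleted. Then $I+U^\top U$ is $H_k$ with one row and column deleted. The deleted diagonal entry is at most $1+k\rho^2/\lambda\le2k\rho^2T^2$. Fischer's inequality gives
\[
\det(I+U^\top U)\ge(kw^2)^{-k}/(2k\rho^2T^2).
\]
On the event in \eqref{e:big}, $U\xi$ lies in a fixed ball of radius $\sqrt k\rho$. Let $s_1,\dots,s_r$ be the singular values of $U$ that are at least $1$, so $r\le k$. The projection of $\xi$ onto the corresponding right singular vectors then lies in a fixed box with sides $2\sqrt k\rho/s_l$. By the density bound, the event has probability at most
\[
(C\sqrt k\rho)^k\prod_{l\le r}s_l^{-1}\le(C\sqrt{2k}\rho)^k\det(I+U^\top U)^{-1/2}\le(Ck\rho w)^k\,(2k\rho^2T^2)^{1/2}.
\]
Compare this with \eqref{e:big}, raise both sides to the power $2/k$, and substitute the value of $w^2$:
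\[
Q\le Ck^2\rho^2(4\alpha)^{k+2}\big(2k\rho^2T^2/m^2\big)^{1/k}\le CL^2k^3(4\alpha)^{k+2}T^{8/k}.
\]
Put $\Delta=\sqrt{\log(4\alpha)\log T}$. As $4\alpha\le T$, we have $k\le e^\Delta$, $(4\alpha)^{k+2}\le e^{4\Delta}$ and $T^{8/k}\le e^{8\Delta}$. So $Q\le CL^2e^{15\Delta}=CL^2\Psi$, and \eqref{e:layer} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}
\begin{proof}
Insert the three bounds of Lemma~\ref{l:var} into Lemma~\ref{l:regret}, with the stated parameters.
\end{proof}

\section{Proofs for Section~\ref{sec:lb}}
Throughout this section $d$ is sufficiently large.

\subsection{Proof of Lemma~\ref{l:cube}}
Set
\[
M=d^4,\qquad N=M/\sqrt d,\qquad \tau=d^{-4/9},\qquad\delta=1/(7M),\qquad n=\lceil e^h\rceil .
\]
Call $x,y\in\mQ$ \emph{close} if $|\ip xy|>\tau d$. Every point is close to itself. By Hoeffding's inequality, every point is close to at most a fraction $2e^{-\tau^2d/2}\le e^{-h}$ of $\mQ$. A nonempty set $A\subseteq\mQ$ is \emph{sparse} if each of its points is close to at most $\delta|A|$ points of $A$.

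Let $g$ be a standard Gaussian vector in $\R^d$, and let $a$ be $Ng$ rounded to the nearest integer vector. The mass function of $a_1$ is a Gaussian density convolved with the indicator of $[-\frac12,\frac12]$, evaluated at the integers. Poisson summation therefore bounds its characteristic function $\psi$:
\begin{equation}
\label{e:psi}
|\psi(\phi)|\le\sum_{l\in\mathbb Z}e^{-N^2(\phi+2\pi l)^2/2}\le3e^{-N^2\phi^2/2}\qquad(|\phi|\le\pi).
\end{equation}
Let $\mathcal A$ be the set of integer vectors with even coordinate sum and with all entries at most $Nd$ in absolute value. By \eqref{e:psi} at $\phi=\pi$ and a Gaussian tail bound, $\Pb(a\in\mathcal A)\ge1/3$. Let $\mathsf P$ be the law of $a$ conditioned on $a\in\mathcal A$. For $A\subseteq\mQ$, define
\[
B(A)=\{u\in\mathcal A:\ \ip ux=0\text{ for fewer than }\delta|A|\text{ points }x\in A\}.
\]

\begin{claim}
\label{c:zeros}
If $A$ is sparse, then $\mathsf P(B(A))\le d^9/\min\{|A|,n\}$.
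\end{claim}
\begin{proof}
Write $\operatorname{avg}$ for an average over independent uniform points of $A$, and put
\[
F(t)=\operatorname{avg}e^{\mathrm it\ip ax/M},\qquad F_0(t)=\operatorname{avg}e^{\mathrm it\ip gx/\sqrt d}.
\]
If $a\in\mathcal A$, then every $\ip ax$ is even. The fraction of $x\in A$ with $\ip ax=0$ then equals $\frac1{\pi M}\int_{|t|\le\pi M/2}F$. Rounding gives $|F(t)-F_0(t)|\le|t|d/(2M)$. So the integral is within $1/d$ of $J_1+J_2+J_3$, where
\[
J_1=\int_{|t|\le h}F_0,\qquad J_2=\int_{h<|t|\le d}F_0,\qquad J_3=\int_{d<|t|\le\pi M/2}F .
\]
These three numbers are real. We estimate them under the unconditioned law of $g$.

\emph{Low frequencies.} We have $\E J_1=\int_{-h}^he^{-t^2/2}dt\ge5/2$. By sparseness, the gradient in $g$ satisfies
\[
\|\nabla F_0(t)\|^2\le\frac{t^2}d\operatorname{avg}|\ip x{x'}|\le t^2(\tau+\delta)\le2\tau t^2 .
\]
So $J_1$ is an $h^2\sqrt{2\tau}$-Lipschitz function of $g$. Gaussian concentration gives $\Pb(J_1<2)\le\exp(-1/(16\tau h^4))\le e^{-2h}$.

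\emph{Middle frequencies.} We have $\E|F_0(t)|^{2h}=\operatorname{avg}\exp(-t^2\|z\|^2/(2d))$, where $z=x_1+\dots+x_h-x_{h+1}-\dots-x_{2h}$. If some $x_l$ is close to none of the other points in this list, then $|\ip z{x_l}|\ge d-2h\tau d\ge d/2$, so $\|z\|^2\ge d/4$. Otherwise, the closeness graph on the $2h$ indices has no isolated vertex, so it contains a forest with $h$ edges. There are at most $(2h^2)^h$ such forests, and by sparseness each occurs with probability at most $\delta^h$. Therefore
\[
\big(\E|F_0(t)|^{2h}\big)^{1/2h}\le e^{-t^2/(16h)}+h\sqrt{2\delta}.
\]
By Minkowski's inequality, $(\E|J_2|^{2h})^{1/2h}\le2d(e^{-h/16}+hd^{-2})\le1/(2e)$. Hence $\Pb(|J_2|>1/2)\le e^{-2h}$.

\emph{High frequencies.} We have $\E[F(t)\overline{F(t')}]=\operatorname{avg}\prod_j\psi((tx_j-t'x'_j)/M)$. If $x'\ne\pm x$, the two points agree in some coordinate and disagree in another. So one of the arguments of $\psi$ has absolute value $(|t|+|t'|)/M\in[2d/M,\pi]$. By \eqref{e:psi}, the product is then at most $3e^{-2d}\le3/|A|$ in absolute value. The pairs with $x'=\pm x$ form a fraction at most $2/|A|$. Thus $\E J_3^2\le5\pi^2M^2/|A|$, and $\Pb(|J_3|>1/2)\le200M^2/|A|$.

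Suppose $a\in\mathcal A$ and none of the three exceptional events occurs. Then the integral is at least $1/2$, so the fraction of zeros is at least $1/(2\pi M)\ge\delta$. Consequently $\mathsf P(B(A))\le600M^2/|A|+6e^{-2h}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cube}]
Draw $a^1,\dots,a^n$ independently from $\mathsf P$. Give each $y\in\mQ$ an independent uniform label in $\{1,\dots,n\}$, and let $u_y=a^l$ when $y$ has label $l$. Put $f_y=u_y/d^6$, so that $\|f_y\|_1\le Nd^2/d^6\le1$. Define $\Gamma$ by
\[
x\to y\iff x\text{ and }y\text{ are close, or have the same label, or }\ip{u_y}x=0 .
\]
We show that each of (a)--(c) holds with probability $1-o(1)$. We use the Chernoff bound in this form: a binomial variable with mean at most $z/6$ is at least $z$ with probability at most $2^{-z}$.

With probability $1-o(1)$, every label is given to at most $6\cdot2^d/n$ points. This implies (c). For each $y$, we have $\Pb(\ip{u_y}y=0)\le3\max_j\Pb(a_1=j)\le3/N$. Since $\ip{u_y}y$ is an integer, Markov's inequality gives (b).

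For (a), let $S$ be an independent set. Start with $A=\mQ$, and repeat the following while $A$ is nonempty.
\begin{enumerate}
\item If $A$ is not sparse, let $x$ be its lexicographically first point that is close to more than $\delta|A|$ points of $A$. If $x\notin S$, delete $x$ from $A$. If $x\in S$, \emph{record the point} $x$ and delete all points close to it.
\item If $A$ is sparse and $u_y\notin B(A)$ for some $y\in S$, \emph{record the vector} $u_y$ and delete all $x$ with $\ip{u_y}x=0$.
\item Otherwise, stop.
\end{enumerate}
A recording step removes at least a fraction $\delta$ of $A$, so there are at most $d/\delta=7d^5$ such steps. Each removes at most one point of $S$, because $S$ is independent. The other steps remove no point of $S$. So the final set $A$ satisfies $|S\setminus A|\le7d^5$. If $A$ is nonempty, then it is sparse and $u_y\in B(A)$ for every $y\in S$.

The sequence of records determines the final set, without reference to $S$, the labels or the vectors $a^l$. Indeed, in case 1 we have $x\in S$ exactly when the next record is the point $x$. When $A$ is sparse, we use the next recorded vector, or stop if none is left. Hence all nonempty final sets belong to a \emph{deterministic} family $\mathcal C$ of sparse sets, with
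\[
|\mathcal C|\le(2^d+|\mathcal A|+1)^{7d^5}\le e^{d^7}.
\]

Fix $A\in\mathcal C$, and call a label $l$ \emph{bad} if $a^l\in B(A)$. By Claim~\ref{c:zeros}, except with probability $2^{-6d^9}$, there are at most $6d^9n/\min\{|A|,n\}$ bad labels. Condition on vectors $a^l$ for which this holds. If $|A|<n$, the number of points of $A$ with a bad label is binomial with mean at most $6d^9$. It is then at most $36d^9$, except with probability $2^{-36d^9}$. By a union bound, with probability $1-o(1)$ these estimates hold for all $A\in\mathcal C$.

Return to $S$ and its final set $A$, which we may assume nonempty. The points of $S$ have distinct labels, and all these labels are bad. If $|A|\ge n$, then $|S|\le6d^9$. If $|A|<n$, then $|S|\le36d^9+7d^5$. In both cases $|S|<d^{10}$.
\end{proof}

\subsection{A common construction for Theorems~\ref{t:binary} and~\ref{t:uniform}}
\emph{Contexts and actions.} In the binary case, $\xi$ is uniform on $\mQ$, and we put $\Omega=\{0\}$. In the uniform case, we rescale so that $\xi$ is uniform on $[-2,2]^d$. We put $s=\lfloor e^{h/2}\rfloor$, and let $\Omega$ be the set of centers of the $s^d$ cubes of side $2/s$ that tile $[-1,1]^d$. In both cases $m=|\Omega|$.

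A \emph{site} is a point $z=y+c$ with $y\in\mQ$ and $c\in\Omega$. The sites form a product grid, and the site $z(\xi)$ nearest to $\xi$ is uniformly distributed. Call $y+c$ \emph{good} if $|\ip{f_y}y|\ge d^{-6}$. The actions are the pairs $(z,\varsigma)$ with $\varsigma=\pm1$, so $K=m2^{d+1}$.

\emph{Graphs.} Split the horizon into $m$ equal epochs, one for each $c\in\Omega$. In epoch $c$, the sites $y+c$ and their actions are \emph{active}. Both actions at $x+c$ point to both actions at $y+c$ whenever $x\to y$ in $\Gamma$. The inactive actions form a clique, and there are no other edges. The independence number is at most $d^{10}$.

\emph{Losses.} Draw independent fair signs $\omega_z$ and independent variables $\zeta_{z,t}\sim\mathcal N(0,d^{-2})$. For $z=y+c$ and a parameter $\epsilon\le1/12$, set
\[
\ell_t(\xi,(z,\varsigma))=\frac{\|z\|^2-2\ip\xi z}{48d}+\ind\{z\text{ is active}\}\,\varsigma\,\big(\epsilon\,\omega_z\ip{f_y}{\xi-c}+\zeta_{z,t}\big).
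\]
This is linear in $(1,\xi)$. The first term lies in $[-\frac14,\frac14]$ and is smallest at $z=z(\xi)$. Also $|\ip{f_y}{\xi-c}|\le3$. So all losses lie in $[-1,1]$ once the noise is clipped to $[-\frac12,\frac12]$.

The comparator is the fixed policy
\[
\pi_\omega(\xi)=\big(z,\,-\omega_z\operatorname{sign}\ip{f_y}{\xi-c}\big),\qquad z=z(\xi)=y+c,
\]
with $\operatorname{sign}0=1$. Let $\xi_t$ be the context in round $t$, and let $r_t\in[-1,1]$ be the noise-free loss of $I_t$ minus that of $\pi_\omega(\xi_t)$. The noise is symmetric and independent of the current action. So the regret against $\pi_\omega$, averaged over $\omega$ and $\zeta$, equals $\E\sum_tr_t$, and some fixed loss sequence attains at least this value.

In both applications $\log T=\mO(d^{13/12})$. Clipping then changes $\E\sum_tr_t$ by at most $4T^22^de^{-d^2/8}\le e^{-d}$. We therefore work with unclipped noise, extending the agent arbitrarily to such observations.

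\emph{Information.} Fix an epoch $c$, and define
\[
\iota_t=2^{-d}\sum_{y\in\mQ}\ind\{I_t\text{ observes the site }y+c\}\ip{f_y}{\xi_t-c}^2,\qquad
\mathcal I=\epsilon^2d^2\,\E\sum_{t\text{ in the epoch}}\iota_t .
\]
If $I_t$ is inactive, then $\iota_t=0$. If $I_t$ is active with site $z=x+c$, put $\rho_t=\|\xi_t-z\|_\infty$. Writing $\xi_t-c=x+(\xi_t-z)$ and using Lemma~\ref{l:cube}(c), we get
\begin{equation}
\label{e:iota}
\iota_t\le14e^{-h}+2\rho_t^2 .
\end{equation}
Call round $t$ a \emph{mistake} if $z(\xi_t)$ is active and good, and $I_t\ne\pi_\omega(\xi_t)$.

\begin{claim}
\label{c:test}
If $\mathcal I\le1/16$, then each round of the epoch is a mistake with probability at least $1/(8m)$.
\end{claim}
\begin{proof}
Let $\omega'$ be $\omega$ with the sign at $y+c$ flipped. This affects only the observations of that site during this epoch. Its two actions reveal the same Gaussian variable, whose mean moves by $2\epsilon|\ip{f_y}{\xi_t-c}|$. Each such observation contributes $2\epsilon^2d^2\ip{f_y}{\xi_t-c}^2$ to the relative entropy between the laws of the history under $\omega$ and $\omega'$. Let $D_y$ be their total variation distance, averaged over $\omega$. The chain rule, Pinsker's inequality and Jensen's inequality give $2^{-d}\sum_yD_y\le\sqrt{\mathcal I}\le1/4$.

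The context $\xi_t$ is independent of $\omega$ and of the past. If $z(\xi_t)=y+c$, then $\pi_\omega(\xi_t)\ne\pi_{\omega'}(\xi_t)$. Given such a context, $I_t\ne\pi_\omega(\xi_t)$ therefore has probability at least $(1-D_y)/2$. Each site has probability $2^{-d}/m$, and at least half of the active sites are good. Summing over them gives at least $\frac1m(\frac14-\frac18)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:binary}}
\begin{proof}
Here $m=1$, so the graph is fixed. Take $\epsilon=T^{-1/3}d^{-2}$, and let $R=\E\sum_tr_t$.

If the site of $I_t$ is $\xi_t$, then $r_t\ge0$, and \eqref{e:iota} gives $\iota_t\le14e^{-h}\le14/T$. Otherwise $r_t\ge\frac4{48d}-\epsilon\ge\frac1{24d}$ and $\iota_t\le1$. Hence
\[
\mathcal I\le T^{-2/3}d^{-2}(14+24dR).
\]
If $R\le T^{2/3}$, then $\mathcal I\le1/16$. Every mistake has $r_t\ge\epsilon d^{-6}$, so Claim~\ref{c:test} gives $R\ge T\epsilon d^{-6}/8$. In either case $R\ge T^{2/3}d^{-8}/8$. Subtracting the clipping error leaves at least $T^{2/3}/d^9$.
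\end{proof}

\subsection{Proof of Theorem~\ref{t:uniform}}
\begin{proof}
Take $T=m^2s^6$, so that an epoch has $ms^6$ rounds and $K\le T$. Put $\epsilon=s^{-2}d^{-10}$ and $\kappa=d^{-8}$, and note that $e^{-h}\le s^{-2}$. Fix an epoch. The perturbation in the comparator's loss is never positive. If $z(\xi_t)$ is active and good, it is at most $-\epsilon(d^{-6}-1/s)\le-\epsilon d^{-6}/2$. There are three types of rounds.

\emph{The action is inactive.} Then $\iota_t=0$ and $r_t\ge0$. A mistake has $r_t\ge\epsilon d^{-6}/2$.

\emph{The action is active and $\rho_t>(1+\kappa)/s$.} The site $z(\xi_t)$ is nearest in every coordinate, and within $1/s$ of $\xi_t$ in each. So the first term of the loss exceeds its minimum by at least
\[
\frac{\rho_t^2-s^{-2}}{48d}\ge\frac{\kappa\rho_t^2}{48d}\ge6\epsilon .
\]
The agent gains at most $3\epsilon$ from the perturbation. Hence $r_t\ge\kappa\rho_t^2/(96d)\ge3\epsilon$. By \eqref{e:iota}, $\iota_t\le16\rho_t^2\le1536\,d^9r_t$.

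\emph{The action is active and $\rho_t\le(1+\kappa)/s$.} Then $\iota_t\le22/s^2$. The context must lie within $(1+\kappa)/s$ of an active site in the maximum norm. This has probability at most $(1+\kappa)^d/m\le(1+2d\kappa)/m\le2/m$. If $z(\xi_t)$ is active, it is the site of $I_t$, because distinct active sites are at distance $2$. Then $r_t\ge0$, and a mistake has $r_t\ge\epsilon d^{-6}/2$. The remaining contexts have probability at most $2d\kappa/m$, and for them $r_t\ge-3\epsilon$.

Let $R^+$ be the expected sum of $\max\{r_t,0\}$ over the epoch. The three cases give
\[
\mathcal I\le\epsilon^2d^2\big(44s^4+1536\,d^9R^+\big)=d^{-18}\big(44+1536\,d^9R^+/s^4\big).
\]
If $R^+\le s^4$, then $\mathcal I\le1/16$, and Claim~\ref{c:test} gives $R^+\ge\frac{s^6}8\cdot\frac{\epsilon d^{-6}}2$. In either case $R^+\ge s^4d^{-16}/16$. The negative parts of the $r_t$ have expected sum at most $3\epsilon\cdot2d\kappa s^6=6s^4d^{-17}$. So each epoch contributes at least $s^4d^{-16}/32$, and
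\[
\E\sum_{t=1}^Tr_t\ge\frac{ms^4}{32d^{16}}=\frac{s\sqrt T}{32d^{16}} .
\]
Finally, $\log T=(2d+6)\log s=(1+o(1))d^{13/12}$ and $\log s=(\frac12+o(1))(\log T)^{1/13}$. The theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
For every $\varepsilon>0$, the AM--GM inequality gives $\Psi\le(4\alpha)^{57/\varepsilon}T^\varepsilon$. So Theorem~\ref{t:upper}(ii) yields $\beta(\mu)\le1/2$ for laws with bounded support and bounded density. The reverse inequality is the classical $\Omega(\sqrt T)$ bound for two experts, with losses that depend only on the constant coordinate.

For the fair Bernoulli law, Theorem~\ref{t:upper}(iii) gives $\beta(\mu)\le2/3$. Theorem~\ref{t:binary} with $T=\lfloor\exp(d^{1/12})\rfloor$ gives $\beta(\mu)\ge2/3$, since $\alpha$, $d$ and $\log K$ are then polylogarithmic in $T$.
\end{proof}

\end{document}
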